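# A Short Proof of the Offline-to-Online Regret Bound in Non-stationary Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Theorem 1 of Cheung and Lyu (2025), the regret bound for their offline-to-online (O2O) algorithm. The setting is theirs: independent scenarios, bounded outcomes, an exact linear optimization oracle, and a concave objective that is $L$-Lipschitz in a norm satisfying $\|v\|\le\|\mathbf 1\|\|v\|_\infty$. One argument covers both simulated and sampled data. Our bounds imply the published ones, constants included, whenever $L\ge 9/16$. They imply them for every $L$ once a misplaced factor $L$ is removed from one published term, and an example shows that this term is incorrect for small $L$.

This note has four parts. Section A fixes the model and the algorithm. Section B contains the entire proof, and Section C compares its constants with the published ones. Section D is a supplement on global constraints. Definitions and equation numbers attributed to Cheung and Lyu (2025) follow their online appendix.

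The only earlier proof we know is that of Cheung and Lyu, which builds on Agrawal and Devanur (2015). It compares the online reward with the offline reward, and then compares the offline reward with the benchmark through Fenchel duality. The two data settings are treated separately, with seven concentration estimates in total.

We bypass the offline reward. Taking one supergradient at the realized *online* average and adding three optimality conditions bounds the regret directly. The noise of both phases then forms a single martingale. With simulated data, this is the only quantity that needs a concentration estimate. Sampled data need one more, and rounding enters in a single line.

The ingredients are known. Recovering a primal guarantee from the linearized regret of a dual method goes back to Nesterov (2009) and Nemirovski et al. (2010); Gladin et al. (2023) allow inexact oracles. Splitting off the gradient noise is standard in stochastic approximation (Nemirovski et al. 2009), and the points $w^t$ below act as the auxiliary variables of Neely (2010). The formula for the mean online outcome and the union bound over the rounding grid are due to Cheung and Lyu. Our contribution is the shorter route through these ingredients.

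## A. Model and Algorithm

**The planning problem.** In period $\gamma=1,\dots,\Gamma$, the decision maker sees a scenario $\omega_\gamma\sim\Xi_\gamma$, chooses $x_\gamma\in\mathcal X(\omega_\gamma)$, and receives the outcome $f_\gamma=f(x_\gamma,\omega_\gamma)\in[0,1]^K$. The scenarios are independent. The reward is $\phi(y)$, where $y=\frac1\Gamma\sum_\gamma f_\gamma$ and $\phi$ is concave and $L$-Lipschitz on $[0,1]^K$ in a norm $\|\cdot\|$. All maps are assumed measurable.

Write $b=\|\mathbf 1_K\|$, let $\|\cdot\|_*$ be the dual norm, and let $B_*(L)$ be the dual ball of radius $L$. As in step (23) of the original proof, the norm satisfies
$$\|v\|\le b\|v\|_\infty\ \text{ for all }v,\qquad\text{equivalently,}\qquad\|\theta\|_1\le b\|\theta\|_*\ \text{ for all }\theta.\tag{1}$$
Every $\ell_p$ norm has this property. Let $c$ be a constant with $\|\theta\|_\infty\le c\|\theta\|_*$ for all $\theta$.

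**The benchmark.** Let $W$ be the set of vectors $\frac1\Gamma\sum_\gamma\mathbb E[H_\gamma(\omega_\gamma)]$, where each $H_\gamma(\omega)$ lies in the convex hull of $\{f(x,\omega):x\in\mathcal X(\omega)\}$. Define
$$\mathrm{Reg}=\sup_{w\in W}\phi(w)-\phi(y).$$
The supremum is the benchmark $\mathrm{opt}(\mathrm{UB}(\phi,\mathbb R^K))$ of Cheung and Lyu. By Jensen's inequality, it is at least the expected reward of any policy.

**The oracle and the data.** A fixed oracle returns $\mathcal O(v,\omega)\in\arg\max_{x\in\mathcal X(\omega)}v\cdot f(x,\omega)$. For any scenario distribution $Q$, put
$$F(v,\omega)=f(\mathcal O(v,\omega),\omega),\qquad \mu_Q(v)=\mathbb E_{\omega\sim Q}[F(v,\omega)].$$
Let $P=\frac1\Gamma\sum_\gamma\Xi_\gamma$. The algorithm trains on a distribution $Q$ with a rounding parameter $\epsilon$.

- In SIMU, $Q=P$ and $\epsilon=0$, and $\mathrm{round}$ is the identity.
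- In SAMP, the data are $\omega_\gamma^{(j)}\sim\Xi_\gamma$ for $j\le M$ and $\gamma\le\Gamma$, independent of each other and of the online scenarios. Here $Q$ is their empirical distribution, and $\mathrm{round}$ rounds each coordinate up to a multiple of $\epsilon>0$.

**The mirror map.** Let $D=B_*(L)$. We use the following property:
$$\text{each }y\in[0,1]^K\text{ maximizes }w\mapsto\phi(w)+u\cdot w\text{ over }[0,1]^K\text{ for some }u\in D.\tag{2}$$
At an interior point, take $-u$ to be a supergradient, whose dual norm is at most $L$ by the Lipschitz condition. Boundary points follow by taking limits. Any compact convex $D\subseteq B_*(L)$ satisfying (2) works equally well.

Let $\Lambda:D\to\mathbb R$ be continuous and 1-strongly convex in $\|\cdot\|_*$. Let $\lambda>0$ satisfy $\max\Lambda-\min\Lambda\le\lambda^2$. The learning rate is $\eta=\lambda/(2b\sqrt T)$.

**Offline phase.** For $t=1,\dots,T$, draw a fresh $\omega^t\sim Q$ and compute
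$$\begin{gathered}
\theta^t=\arg\min_{\theta\in D}\Big\{\eta\sum_{s<t}\theta\cdot z^s+\Lambda(\theta)\Big\},\qquad v^t=\mathrm{round}(-\theta^t),\qquad f^t=F(v^t,\omega^t),\\
w^t\in\arg\max_{w\in[0,1]^K}\{\phi(w)+\theta^t\cdot w\},\qquad z^t=w^t-f^t.
\end{gathered}$$
Cheung and Lyu describe $z^t$ as a subgradient of $\phi^*(\theta)-\theta\cdot f^t$ at $\theta^t$, where $\phi^*(\theta)=\max_{w\in[0,1]^K}\{\phi(w)+\theta\cdot w\}$. This is the same update, because the subgradients of $\phi^*$ are exactly the maximizers.

**Online phase.** In period $\gamma$, draw a fresh uniform index $I_\gamma\in\{1,\dots,T\}$ and play $x_\gamma=\mathcal O(v^{I_\gamma},\omega_\gamma)$.

## B. Proofs

### B.1. Two Standard Tools

PROPOSITION 1 **(Azuma–Hoeffding).** *Let $Y_1,\dots,Y_n\in[0,1]^K$ be adapted to a filtration $(\mathcal F_i)$. Let $a_i$ be $\mathcal F_{i-1}$-measurable, with $\|a_i\|_1\le r_i$ for constants $r_i$. For $p\in(0,1)$, with probability at least $1-p$,*
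$$\sum_i a_i\cdot\big(Y_i-\mathbb E[Y_i\mid\mathcal F_{i-1}]\big)\le\sqrt{\tfrac12\log(1/p)\sum_i r_i^2}.$$

The $i$th summand is a martingale difference lying in a predictable interval of length $r_i$. So this is the usual scalar inequality (Cesa-Bianchi and Lugosi 2006, Lemma A.7).

The second tool is the textbook regret bound for mirror descent (Nesterov 2009, Shalev-Shwartz 2012). We include its proof.

PROPOSITION 2. *On every sample path and for every $u\in D$,*
$$\frac1T\sum_t(\theta^t-u)\cdot z^t\le\frac{\lambda^2}{\eta T}+\frac{\eta b^2}{2}=\frac{9\lambda b}{4\sqrt T}.$$

PROOF. Let $V_t=\min_{\theta\in D}\{\sum_{s<t}\theta\cdot z^s+\Lambda(\theta)/\eta\}$. Strong convexity and $\|z^t\|\le b$ give
$$V_{t+1}\ge V_t+\min_{\theta\in D}\Big\{\frac{\|\theta-\theta^t\|_*^2}{2\eta}+\theta\cdot z^t\Big\}\ge V_t+\theta^t\cdot z^t-\frac{\eta b^2}{2}.$$
Sum over $t$ and use $V_{T+1}-V_1\le\sum_t u\cdot z^t+\lambda^2/\eta$. ■

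### B.2. Proof of Theorem 1

THEOREM 1. *In the setting of Section A, let $\delta\in(0,1)$ and*
$$R=\frac{9\lambda b}{4\sqrt T}+Lb\sqrt{\Big(\frac2T+\frac1{2\Gamma}\Big)\log\frac{2K}{\delta}}.$$
*(a) In* SIMU, $\mathrm{Reg}\le R$ *with probability at least $1-\delta$.*

*(b) In* SAMP, *with probability at least $1-2\delta$,*
$$\mathrm{Reg}\le R+Lb\sqrt{\frac{2\log(2K/\delta)+2K\log(2+2cL/\epsilon)}{M\Gamma}}+K\epsilon.$$

PROOF. Put $m^t=\mu_P(v^t)$, $q^t=\mu_Q(v^t)$ and $\Delta=\max_t\|q^t-m^t\|_\infty$. A bar denotes an average over $t$.

**Step 1: A pathwise bound.** Choose $u$ for the online average $y$ as in (2). For every $w\in W$ and every $t$,
$$\begin{aligned}
\theta^t\cdot m^t&\le\theta^t\cdot w+K\epsilon,\\
\phi(w)+\theta^t\cdot w&\le\phi(w^t)+\theta^t\cdot w^t,\\
\phi(w^t)+u\cdot w^t&\le\phi(y)+u\cdot y.
\end{aligned}$$
For the first line, the oracle is optimal in each scenario, so $v^t\cdot m^t\ge v^t\cdot w$. Hence $\theta^t\cdot(m^t-w)\le(\theta^t+v^t)\cdot(m^t-w)\le K\epsilon$. The other two lines hold by the choice of $w^t$ and $u$. Adding the three gives
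$$\phi(w)-\phi(y)\le(\theta^t-u)\cdot(w^t-m^t)+u\cdot(y-m^t)+K\epsilon.\tag{3}$$

Substitute $w^t-m^t=z^t+(f^t-q^t)+(q^t-m^t)$ and average over $t$. Proposition 2 handles the terms in $z^t$, and $\|\theta^t-u\|_1\le2Lb$ by (1). Therefore
$$\mathrm{Reg}\le\frac{9\lambda b}{4\sqrt T}+X(u)+2Lb\,\Delta+K\epsilon,\tag{4}$$
where
$$X(a)=\frac1T\sum_t(\theta^t-a)\cdot(f^t-q^t)+a\cdot(y-\bar m).$$

**Step 2: Bounding $X(u)$.** The vector $u$ depends on the whole sample path. However, $X$ is affine and $\|u\|_1\le Lb$. Thus $X(u)$ is at most the largest value of $X(a)$ over the $2K$ deterministic vectors $a=\pm Lb\,e_k$.

Fix one such $a$. Reveal the data first, if any, then the $T$ offline rounds, and then the $\Gamma$ online periods. Given the past, $f^t$ has mean $q^t$ and $f_\gamma$ has mean $\frac1T\sum_t\mu_{\Xi_\gamma}(v^t)$. The latter means average over $\gamma$ to $\bar m$.

So $X(a)$ is the sum in Proposition 1 for the sequence $f^1,\dots,f^T,f_1,\dots,f_\Gamma$, with coefficients $(\theta^t-a)/T$ offline and $a/\Gamma$ online. We may take $\sum_i r_i^2=L^2b^2(4/T+1/\Gamma)$. Setting $p=\delta/(2K)$ and taking a union bound over $a$, we obtain
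$$X(u)\le Lb\sqrt{\Big(\frac2T+\frac1{2\Gamma}\Big)\log\frac{2K}{\delta}}\tag{5}$$
with probability at least $1-\delta$. In SIMU we have $\Delta=\epsilon=0$, so (4) and (5) prove (a).

**Step 3: Bounding $\Delta$ in SAMP.** Every $v^t$ lies in the fixed grid $G=\mathrm{round}([-cL,cL]^K)$, and $|G|\le(2+2cL/\epsilon)^K$. For fixed $v\in G$, the vector $\mu_Q(v)$ is an average of $M\Gamma$ independent vectors in $[0,1]^K$, and its mean is $\mu_P(v)$. Apply Proposition 1 with coefficients $\pm e_k/(M\Gamma)$, and take a union bound over $v$, $k$ and the sign. With probability at least $1-\delta$,
$$\Delta\le\max_{v\in G}\|\mu_Q(v)-\mu_P(v)\|_\infty\le\sqrt{\frac{\log(2K|G|/\delta)}{2M\Gamma}}.\tag{6}$$
Inserting (5) and (6) into (4) proves (b). ■

## C. Supplementary Details for the Constants

Put $\ell=\log(6K/\delta)$. With the same failure probabilities as above, the published bounds are
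$$\begin{aligned}
B_{\rm SIMU}&=\frac{4L\lambda b}{\sqrt T}+Lb\Big[2\sqrt{\frac{2\ell}{T}}+\sqrt{\frac{2\ell}{\Gamma}}\Big],\\
B_{\rm SAMP}&=B_{\rm SIMU}+2Lb\sqrt{\frac{2\ell+2K\log(2cL/\epsilon)}{M\Gamma}}+2c'K\epsilon.
\end{aligned}$$
Here $c'$ satisfies $\|\mathrm{round}(v)-v\|_*\le c'\epsilon\|\mathbf 1_K\|_*$. Taking $v=s\mathbf 1_K$ with $s\downarrow0$ shows that $c'\ge1$.

**Sampling and rounding terms.** If $\epsilon\le cL$, then $2+2cL/\epsilon\le(2cL/\epsilon)^2$. The two extra terms in Theorem 1(b) are then at most the two extra terms in $B_{\rm SAMP}$. If $\epsilon>cL$, the rounding term alone suffices, since $\mathrm{Reg}\le Lb\le LcK<K\epsilon$.

**Remaining terms.** The second term of $R$ is at most $Lb[\sqrt{2\ell/T}+\sqrt{2\ell/\Gamma}]$. Both published bounds therefore follow whenever
$$\tfrac94\lambda\le4L\lambda+L\sqrt{2\ell}.$$
This holds for every mirror map if $L\ge9/16$. It also holds for every $L$ with the Euclidean map, where $\lambda=L/\sqrt2$.

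**The factor $L$ in the first term.** Step (25) of the original proof applies the mirror descent bound to $2b$-Lipschitz functions. That gives $4\lambda b/\sqrt T$, rather than $4L\lambda b/\sqrt T$. With this correction, Theorem 1 implies both published bounds for all $L>0$.

Without the correction, the bound can fail for small $L$. Take $K=b=1$, $\Gamma=T\ge2$, $L=1/T$ and $\phi(w)=Lw$, with a single scenario offering the outcomes $0$ and $1$. The map $\Lambda(\theta)=(\theta-L)^2/(4L^2)$ is 1-strongly convex on $[-L,L]$, with $\lambda=1$. Since $z^s\le1$, every iterate satisfies
$$\theta^t\ge L-2L^2\eta T=L(1-T^{-1/2})>0.$$
The oracle therefore always selects the outcome $0$, and $\mathrm{Reg}=L$. But $B_{\rm SIMU}=L(4+3\sqrt{2\ell})/\sqrt T<L$ for large $T$.

## D. Supplementary Details for Global Constraints

Inequality (3) also gives the constrained guarantee, Theorem 2 of Cheung and Lyu (2025), up to one logarithmic term. The search over objective levels used here is theirs.

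Let $S$ be closed and convex. Assume that $\mathrm{opt}=\max_{w\in W\cap S}\phi(w)$ is attained and lies in a known interval $[\mathrm{LCB},\mathrm{UCB}]$. The default endpoints $\phi(0)\mp Lb$ are valid by the Lipschitz condition. Take $D=B_*(1)$.

In SIMU, set $g=0$. In SAMP, assume $\epsilon\le c$ and set $g=\sqrt{(2\ell+2K\log(2c/\epsilon))/(M\Gamma)}$. Define
$$\begin{gathered}
\kappa=b\Big[\frac{4\lambda+\sqrt{2\ell}}{\sqrt T}+g\Big]+2c'K\epsilon,\qquad N=\Big\lceil\frac{\mathrm{UCB}-\mathrm{LCB}}{\kappa}\Big\rceil,\\
S_n=\{w\in S\cap[0,1]^K:\phi(w)\ge\mathrm{UCB}-n\kappa\}.
\end{gathered}$$
For $n=0,\dots,N$, skipping empty sets, run the offline phase with the concave 1-Lipschitz objective $-d(\cdot,S_n)$, where $d$ is distance in $\|\cdot\|$. A run *passes* if $d(\bar f,S_n)\le\kappa$. The online phase uses the first run that passes, or the last run if none does.

THEOREM 2. *Under the assumptions of Section A and this section, with probability at least $1-2\delta$,*
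$$d(y,S)\le\kappa+\rho,\qquad \mathrm{opt}-\phi(y)\le(L+1)\kappa+L\rho,$$
*where*
$$\rho=b\Big[\sqrt{\frac{\ell+\log(N+1)}{2T}}+\sqrt{\frac{\ell}{2\Gamma}}+g\Big].$$

PROOF. Suppose all runs are executed. Let $n^*\le N$ be the first index with $\mathrm{UCB}-n^*\kappa\le\mathrm{opt}$.

**Step 1: Concentration.** By (6), $\Delta\le g$ in all runs simultaneously, except with probability $\delta$. By Proposition 1 and union bounds, each of the following fails with probability at most $\delta/3$:

- $\|\bar f-\bar q\|_\infty\le\sqrt{(\ell+\log(N+1))/(2T)}$ in all runs;
- $\|y-\bar m\|_\infty\le\sqrt{\ell/(2\Gamma)}$ for the selected run;
- $X(0)=\frac1T\sum_t\theta^t\cdot(f^t-q^t)\le b\sqrt{\ell/(2T)}$ in run $n^*$.

Assume all four events hold. Then $\|y-\bar f\|\le\rho$ for the selected run.

**Step 2: Run $n^*$ passes.** The derivation of (3) is valid for any point $y$ of the cube. Apply it in run $n^*$, with $\bar f$ in place of $y$ and with $w\in W\cap S_{n^*}$. Averaging over $t$ gives
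$$\begin{aligned}
d(\bar f,S_{n^*})&\le\frac1T\sum_t(\theta^t-u)\cdot z^t+\frac1T\sum_t\theta^t\cdot(f^t-m^t)+K\epsilon\\
&\le\frac{9\lambda b}{4\sqrt T}+X(0)+b\Delta+K\epsilon\le\kappa.
\end{aligned}$$
The selected index therefore satisfies $n\le n^*$ and $d(y,S_n)\le\kappa+\rho$. Both claims follow, because $S_n\subseteq S$ and $\phi\ge\mathrm{opt}-\kappa$ on $S_n$. ■

The published statement has $b[\sqrt{2\ell/T}+\sqrt{2\ell/\Gamma}+g]$ in place of $\rho$. We recover those constants when $N+1\le(6K/\delta)^3$, and do not claim them otherwise. The default endpoints give $N\le\lceil2L\sqrt T\rceil$, so the $\tilde O$ rates are unchanged.

**Why the logarithm appears.** It accounts for selecting a run by its own outcomes, and it cannot be dropped when each run uses fresh draws. Consider SIMU with $K=2$, the Euclidean norm and map, $\phi(w)=w_1$, $S=\{w:w_2\le1/2\}$ and the default endpoints. Let $x\in\{0,1\}$, let $\omega$ be uniform on $\{1/4,3/4\}$, and put $f(x,\omega)=(x,\omega+\alpha x)$ with $\alpha=A/\sqrt T$. Fix $A>0$ and $\delta<1/2$, set $\Gamma=T^2$, and let $T\to\infty$.

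The number of levels $\mathrm{UCB}-n\kappa$ in $[1/2,1]$ tends to infinity. If $\omega$ is tilted to have mean $1/2-\alpha$, the point $(1,1/2)$ becomes achievable. By the argument of Step 2, each such level then passes with probability at least $2/3$. The likelihood ratio of $T$ tilted draws has second moment $(1+16\alpha^2)^T\le e^{16A^2}$. By Cauchy–Schwarz, each such level passes under the true law with probability at least $\frac49e^{-16A^2}$.

With probability tending to one, the search thus stops at a level of at least $1/2$. The estimates of Step 1 show that $y-\bar f\to0$ in probability. Since the online average of $\omega$ is $1/2+O_p(1/T)$, we get $d(y,S)\ge A/(3\sqrt T)$ with probability tending to one. For large $A$ this exceeds the published bound, which is $O(1/\sqrt T)$ with a constant independent of $A$.
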